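\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\df}{\triangleq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Reliability Region of Multiple Hypothesis Testing with
Rejection: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Grigoryan, Harutyunyan, Voloshynovskiy and Koval
on the error exponents of $M$-ary hypothesis testing (HT) with a rejection
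option for an arbitrarily varying source (AVS). As printed, the theorem
fails in both directions, already for discrete memoryless sources (DMS). We
determine the correct region for the same model and the same notion of
achievability, and also for tests that are obliged to use the rejection
option. The direct part rests on one application of the inequality of
arithmetic and geometric means, and the converse on the weak law of large
numbers. The proof needs no conditional types, sizes of type classes,
approximation by types or minimax argument.
\end{abstract}

\section{Introduction}

A biometric or content identification system has to match a query with one
of $M$ enrolled items, or report that it matches none of them
\cite{Willems}, \cite{Vol}. When the statistics of the data may change from
symbol to symbol in an unknown way, this is a problem of multiple HT with
rejection for an AVS.

The tradeoff among error exponents for DMS's was found by Hoeffding
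\cite{H65} and Blahut \cite{Blahut} for two hypotheses, and by Haroutunian
\cite{Har} and Tuncel \cite{Tuncel} for several. Fu and Shen \cite{FS} and
Grigoryan and Harutyunyan \cite{GH} treated the binary and $M$-ary problems
for AVS's. The binary theory now covers adaptive adversaries \cite{BHLP},
infinite families \cite{MSW} and finite sample bounds for convex classes
\cite{VE}. Rejection was studied by Gutman \cite{Gutman} for empirically
observed statistics and by Lalitha and Javidi \cite{LJ} for two DMS's.
Grigoryan, Harutyunyan, Voloshynovskiy and Koval \cite{GHVK} combined
rejection with $M$-ary HT for AVS's. Their Theorem~1, a description of all
achievable exponents, is our subject.

That theorem cannot be proved as printed: Section~\ref{dms} gives a
counterexample to each of its halves. Two repairs are needed. An inequality
that \cite{GHVK} demands for one hypothesis must hold for all hypotheses but
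one. Also, the rejection exponents are constrained only if the test really
does reject. Theorem~\ref{main} below makes both repairs, with no
restriction on $M$ or on the source, and Remark~\ref{printed} deduces the
valid parts of the printed statement.

The ingredients have a history. Thresholding the divergence of the empirical
distribution is Hoeffding's idea \cite{H65}, and our test is a variant of
the one in \cite[Sec.~V]{GHVK}. The repaired condition has the form of
Tuncel's \cite{Tuncel}. Lemma~\ref{up} applies to likelihood ratios the
averaging step in Hoeffding's proof of his inequality for non-identical
summands \cite[Th.~1]{H63}. Lemma~\ref{low} is the usual strong converse
argument for Stein's lemma (see \cite[Ch.~4]{Han}), combined with the
randomization of states used in \cite{GHVK}. Both lemmas are proved in full.
Our contribution is the correction, and the reduction of the whole proof to
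these two steps.

\section{Models of Source and Test}

The alphabet $\cX$ and the state set $\cS$ are finite, $M\ge2$, and
logarithms are binary. Under hypothesis $H_m$, $m=1,\dots,M$, an unknown
state vector $\bs\in\cS^N$ produces $\bx\in\cX^N$ with probability
\[
G_m^N(\bx|\bs)\df\prod_{n=1}^N G_m(x_n|s_n),
\]
where $G_m$ is a given stochastic matrix, possibly with zero entries. For
$\cA\subset\cX^N$ put
\[
\beta_m(\cA)\df\max_{\bs\in\cS^N}G_m^N(\cA|\bs).
\]

A test splits $\cX^N$ into disjoint regions
$\cA_N^1,\dots,\cA_N^M,\cA_N^R$. It accepts $H_m$ on $\cA_N^m$ and rejects
every hypothesis on $\cA_N^R$. Its probabilities of error and of false
rejection under $H_m$ are
\[
\alpha_m\df\beta_m(\cX^N\setminus\cA_N^m),\qquad
\alpha_{R,m}\df\beta_m(\cA_N^R).
\]
(In \cite{GHVK}, $\alpha_m$ is also written as a sum over the $M$ wrong
decisions. That changes it by a factor of at most $M$ and affects no
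exponent.)

\begin{definition}[\cite{GHVK}]\label{ach}
A real vector $\bE=\{E_m,E_{R,m}\}_{m=1}^M$ is \emph{achievable} if for each
$\varepsilon>0$ some sequence of tests satisfies
\begin{equation}\label{def}
\alpha_m<2^{-N(E_m-\varepsilon)},\qquad
\alpha_{R,m}<2^{-N(E_{R,m}-\varepsilon)}
\end{equation}
for all $m$ and all large $N$. The set of these vectors is $\cR$.
\end{definition}

This definition permits a test never to reject, so we consider a second set
as well. For a probability distribution (PD) $W$ on $\cX$, let $W^N$ be its
$N$-fold product.

\begin{definition}\label{rej}
A sequence of tests is \emph{rejecting} if $W^N(\cA_N^R)\not\to0$ for at
least one PD $W$. The set of vectors achievable by rejecting sequences is
$\cR^+$.
\end{definition}

\section{Basic Properties}

Let $P_\bx$ be the type (empirical PD) of $\bx$, and $\cT_Q$ the set of
vectors in $\cX^N$ of type $Q$. Each letter occurs between $0$ and $N$
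times, so there are at most $(N+1)^{|\cX|}$ types.

Let $\cW_m$ be the convex hull of the PD's $G_m(\cdot|s)$, $s\in\cS$. With
$D$ the Kullback--Leibler divergence, put
\[
d_m(W)\df\min_{V\in\cW_m}D(W\|V)\in[0,\infty].
\]
Since $D$ is lower semicontinuous, the pairs $(W,V)$ with $V\in\cW_m$ and
$D(W\|V)\le c$ form a compact set for each real $c$. Hence the minimum is
attained, and the projection $\{W:d_m(W)\le c\}$ is closed.

\begin{lemma}\label{up}
For every real $E$,
\[
\beta_m\{\bx: d_m(P_\bx)>E\}\le(N+1)^{|\cX|}\,2^{-NE}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\bs$ and let $V\df\frac1N\sum_n G_m(\cdot|s_n)\in\cW_m$. Letters with
$V(a)=0$ never occur under $\bs$, so we delete them from $\cX$. For a type
$Q$, the product $\prod_n Q(x_n)/V(x_n)$ is nonnegative everywhere and
equals $2^{ND(Q\|V)}$ on $\cT_Q$. Taking its expectation gives
\[
2^{ND(Q\|V)}\,G_m^N(\cT_Q|\bs)\le
\prod_{n=1}^N\sum_{a\in\cX}G_m(a|s_n)\frac{Q(a)}{V(a)}.
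\]
By the choice of $V$, the $N$ factors on the right have arithmetic mean
$\sum_aQ(a)=1$, so their product is at most $1$. Thus
$G_m^N(\cT_Q|\bs)\le2^{-Nd_m(Q)}$. Now sum over the types with $d_m(Q)>E$.
\end{IEEEproof}

\begin{lemma}\label{low}
If $d_m(W)<E$ and $\beta_m(\cA_N)\le2^{-NE}$ for all large $N$, then
$W^N(\cA_N)\to0$.
\end{lemma}

\begin{IEEEproof}
Choose $V=\sum_s\lambda_sG_m(\cdot|s)\in\cW_m$ and $c$ with $D(W\|V)<c<E$.
States drawn independently from $\lambda$ produce the output law $V^N$, so
\begin{equation}\label{mix}
V^N(\cA_N)\le\beta_m(\cA_N).
\end{equation}
Splitting $\cA_N$ according to whether $W^N(\bx)\le2^{Nc}V^N(\bx)$, we get
for large $N$
\[
W^N(\cA_N)\le2^{N(c-E)}
+W^N\Big\{\sum_{n}\log\frac{W(x_n)}{V(x_n)}>Nc\Big\}.
\]
The first term tends to $0$. So does the second, by the weak law of large
numbers: under $W^N$ the summands are i.i.d.\ with mean $D(W\|V)<c$.
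\end{IEEEproof}

\section{Region of Achievable Reliabilities}

Write $\bE_\delta\df\{E_m-\delta,E_{R,m}-\delta\}_{m=1}^M$ and
$F_m\df\max(E_m,E_{R,m})$. Consider the conditions
\begin{align}
&\forall\,W\ \exists\,l:\ d_m(W)>E_m\ \text{ for all } m\ne l,
\tag{A}\label{A}\\
&\exists\,W:\ d_m(W)>F_m\ \text{ for all } m,\tag{B}\label{B}
\end{align}
where $l,m\in\{1,\dots,M\}$. Let $\cE$ be the set of vectors satisfying
\eqref{A}, and $\cE^+$ the set of those satisfying both.

\begin{theorem}\label{main}
We have $\cE\subset\cR$ and $\cE^+\subset\cR^+$. Conversely, for every
$\delta>0$, $\bE\in\cR$ implies $\bE_\delta\in\cE$, and $\bE\in\cR^+$
implies $\bE_\delta\in\cE^+$.
\end{theorem}

\begin{IEEEproof}
For the direct part assume \eqref{A}. Reject if $d_m(P_\bx)>F_m$ for all
$m$. Otherwise accept $H_l$, where $l$ is an index that \eqref{A} provides
for $W=P_\bx$. Then $d_m(P_\bx)>E_m$ whenever $H_m$ is not accepted, and
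$d_m(P_\bx)>E_{R,m}$ whenever the test rejects. By Lemma~\ref{up},
\begin{align*}
\alpha_m&\le(N+1)^{|\cX|}\,2^{-NE_m},\\
\alpha_{R,m}&\le(N+1)^{|\cX|}\,2^{-NE_{R,m}},
\end{align*}
so $\bE\in\cR$. If moreover $W$ is as in \eqref{B}, it lies in the open set
$\{Q:d_m(Q)>F_m\text{ for all }m\}$. The law of large numbers then gives
$W^N(\cA_N^R)\to1$, so $\bE\in\cR^+$.

For the converse take tests satisfying \eqref{def} with
$\varepsilon=\delta/2$, and any PD $W$. If $d_m(W)\le E_m-\delta$, then
Lemma~\ref{low}, applied to the complement of $\cA_N^m$, gives
$W^N(\cA_N^m)\to1$. The regions are disjoint, so this happens for at most
one $m$. That is \eqref{A} for $\bE_\delta$.

Further, $\alpha_{R,m}\le\alpha_m$, so for large $N$
\begin{equation}\label{F}
\beta_m(\cA_N^R)\le2^{-N(F_m-\delta/2)}.
\end{equation}
If $W^N(\cA_N^R)\not\to0$, Lemma~\ref{low} forces $d_m(W)\ge F_m-\delta/2$
for all $m$. That gives \eqref{B} for $\bE_\delta$.
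\end{IEEEproof}

\begin{remark}\label{printed}
Theorem~1 of \cite{GHVK} makes the same direct and converse assertions for
$\cR$, but with the region defined by
\begin{align}
&\forall\,W\ \exists\,m:\ d_m(W)>E_m,\tag{A$_0$}\label{A0}\\
&\exists\,W:\ d_m(W)>E_{R,m}\ \text{ for all } m.\tag{B$_0$}\label{B0}
\end{align}
Condition \eqref{A} implies \eqref{A0}, and they coincide for $M=2$.
Condition \eqref{B} implies \eqref{B0}, and they coincide when
$E_{R,m}\ge E_m$ for all $m$. (The latter is no real restriction, because
$\alpha_{R,m}\le\alpha_m$.) So Theorem~\ref{main} contains the printed
direct part for $M=2$. For every $M$, it contains the clause \eqref{A0} of
the printed converse for all tests, and the entire printed converse for
rejecting tests.
\end{remark}

\begin{remark}
The derivation of \eqref{B0} in \cite{GHVK} tacitly assumes that $\cA_N^R$
contains at least a fraction $1/M$ of some class $\cT_Q$. Theorem~\ref{main}
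remains true if this property, for large $N$, replaces
Definition~\ref{rej}. Under \eqref{B} our test has it, since its rejection
region is eventually a nonempty union of type classes. Conversely, use
\eqref{mix} and the bound $V^N(\cT_Q)\ge(N+1)^{-|\cX|}2^{-ND(Q\|V)}$, valid
for every type $Q$ and PD $V$ \cite[Th.~11.1.4]{CT}. As $V^N$ is constant on
$\cT_Q$, they give
\[
\beta_m(\cA_N^R)\ge M^{-1}(N+1)^{-|\cX|}\,2^{-Nd_m(Q)}.
\]
By \eqref{F}, $d_m(Q)>F_m-\delta$ for all $m$ once $N$ is large.
\end{remark}

\begin{remark}
One may also prescribe a separate exponent $E_{l,m}$ for each
$\beta_m(\cA_N^l)$, where $l\in\{1,\dots,M,R\}$ and $m\ne l$. The region is
then given, in the sense of Theorem~\ref{main}, by the AVS form of Tuncel's
condition:
\[
\forall\,W\ \exists\,l:\ d_m(W)>E_{l,m}\ \text{ for all } m\ne l.
\]
For the direct part, output such an $l$ for $W=P_\bx$ and apply
Lemma~\ref{up}. For the converse, suppose that the condition fails at $W$
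for the exponents $E_{l,m}-\delta$, and take tests with
$\varepsilon=\delta/2$. By Lemma~\ref{low}, all $M+1$ probabilities
$W^N(\cA_N^l)$ tend to $0$, although their sum is $1$.
\end{remark}

\section{Geometric Interpretation and Comparison}

Think of $\{W:d_m(W)\le E_m\}$ as a ball around $\cW_m$. By
Lemma~\ref{low}, a good test must almost always accept $H_m$ when the data
come from a DMS with $d_m(W)<E_m$. By Lemma~\ref{up}, it may do as it likes
on types outside the ball. Condition \eqref{A} says that the balls are
pairwise disjoint, whereas \eqref{A0} says only that no point lies in all of
them. Condition \eqref{B} says that the balls of radii $F_m$ leave some room
for rejection.

The direct argument in \cite{GHVK} reaches these balls through conditional
types. It counts them, bounds the sizes and probabilities of their classes,
and passes from conditional to marginal divergences. Lemma~\ref{up} replaces
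that chain by one inequality and lowers the prefactor from
$(N+1)^{|\cX||\cS|}$ to $(N+1)^{|\cX|}$. A converse by types approximates
$W$ by a type, appeals to continuity of the divergence, finds a region
holding a fixed share of the type class, and bounds the size of that class
from below. Here $W$ is used as it is, and the contradiction is that two
disjoint sets have probability near $1$.

The other known route, developed for two hypotheses, builds the test from an
extremal pair of PD's \cite{BHLP}, \cite{VE}. It needs the optimality
conditions of that pair and, for the full tradeoff in \cite{VE}, R\'enyi
divergences and a minimax theorem. In Lemma~\ref{up} nothing is optimized.
The reference PD $V$ occurs only in the analysis, so it may depend on $\bs$,
and the plain average will do.

\section{Results for DMS}\label{dms}

When $|\cS|=1$ we have $d_m(W)=D(W\|G_m)$, and Theorem~\ref{main} becomes
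the corrected form of \cite[Th.~3]{GHVK}. This case already shows that both
repairs are necessary.

\begin{example}[the printed direct part fails]
Let $M=3$ and $\cX=\{1,2,3\}$. Let $G_m$ give mass $2^{-12}$ to the letter
$m$ and divide the rest equally. Set all six exponents equal to $2$. If
$W(m)\ge1/3$, then, as the entropy of $W$ is at most $\log3$,
\[
D(W\|G_m)\ge12\,W(m)-\log3\ge4-\log3>2.
\]
Every $W$ has such an $m$, and for the uniform $W$ every $m$ qualifies. So
\eqref{A0} and \eqref{B0} hold. However, the vector $(3,\dots,3)$ has
probability above $3^{-N}$ under both $G_1$ and $G_2$, and it cannot belong
to both $\cA_N^1$ and $\cA_N^2$. Every test therefore has
$\max(\alpha_1,\alpha_2)>3^{-N}$. Since $\log3<2$, we get $\bE\notin\cR$.
\end{example}

\begin{example}[the printed converse fails]
Let $M=2$, $\cX=\{0,1\}$, $G_1=(\frac34,\frac14)$ and
$G_2=(\frac14,\frac34)$. Set $E_m=1/5$ and $E_{R,m}=1$. The majority vote
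never rejects, and each vector on which it errs has probability at most
$(3/16)^{N/2}$. Hence
\[
\alpha_m\le2^N(3/16)^{N/2}=(3/4)^{N/2}<2^{-N/5},
\]
and $\bE\in\cR$. On the interval $0\le W(1)\le1/2$, the convex function
$D(W\|G_1)$ has endpoint values $\log\frac43$ and $\frac12\log\frac43$, so
it stays below $1/2$. By symmetry $D(W\|G_2)<1/2$ when $W(1)\ge1/2$. Thus
$\bE_\delta$ violates \eqref{B0} for every $\delta\le1/2$.
\end{example}

\begin{remark}
Merely requiring $\cA_N^R\ne\emptyset$ does not save the printed converse.
In the last example, let the test reject the single vector $(0,1,0,1,\dots)$.
Under either hypothesis its probability is at most
$(3/16)^{\lfloor N/2\rfloor}$, which is below $2^{-N}$ for large $N$. So the
same $\bE$ is still achieved.
\end{remark}

\begin{thebibliography}{99}

\bibitem{H63} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30,
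1963.

\bibitem{H65} W. Hoeffding, ``Asymptotically optimal tests for multinomial
distributions,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~369--401, 1965.

\bibitem{Blahut} R. E. Blahut, ``Hypothesis testing and information
theory,'' \emph{IEEE Trans. Inform. Theory}, vol.~20, no.~4, pp.~405--417,
1974.

\bibitem{Gutman} M. Gutman, ``Asymptotically optimal classification for
multiple tests with empirically observed statistics,'' \emph{IEEE Trans.
Inform. Theory}, vol.~35, no.~2, pp.~401--408, 1989.

\bibitem{Har} E. A. Haroutunian, ``Logarithmically asymptotically optimal
testing of multiple statistical hypotheses,'' \emph{Probl. Control Inform.
Theory}, vol.~19, no.~5--6, pp.~413--421, 1990.

\bibitem{FS} F.-W. Fu and S.-Y. Shen, ``Hypothesis testing for arbitrarily
varying source with exponential-type constraint,'' \emph{IEEE Trans. Inform.
Theory}, vol.~44, no.~2, pp.~892--895, 1998.

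\bibitem{Han} T. S. Han, \emph{Information-Spectrum Methods in Information
Theory}. Springer, 2003.

\bibitem{Willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz,
``On the capacity of a biometrical identification system,'' \emph{Proc. IEEE
Int. Symp. Inform. Theory}, p.~82, 2003.

\bibitem{Tuncel} E. Tuncel, ``On error exponents in hypothesis testing,''
\emph{IEEE Trans. Inform. Theory}, vol.~51, no.~8, pp.~2945--2950, 2005.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006.

\bibitem{GH} N. M. Grigoryan and A. N. Harutyunyan, ``Error exponents in
multiple hypothesis testing for arbitrarily varying sources,'' \emph{Proc.
IEEE Inform. Theory Workshop}, Dublin, 2010.

\bibitem{Vol} S. Voloshynovskiy, O. Koval, F. Beekhof, F. Farhadzadeh, and
T. Holotyak, ``Information-theoretical analysis of private content
identification,'' \emph{Proc. IEEE Inform. Theory Workshop}, Dublin, 2010.

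\bibitem{GHVK} N. Grigoryan, A. Harutyunyan, S. Voloshynovskiy, and
O. Koval, ``On multiple hypothesis testing with rejection option,''
\emph{Proc. IEEE Inform. Theory Workshop}, pp.~75--79, 2011. Statements and
numbering refer to arXiv:1102.3520.

\bibitem{BHLP} F. G. S. L. Brand\~ao, A. W. Harrow, J. R. Lee, and Y. Peres,
``Adversarial hypothesis testing and a quantum Stein's lemma for restricted
measurements,'' arXiv:1308.6702, 2013.

\bibitem{LJ} A. Lalitha and T. Javidi, ``Reliability of sequential
hypothesis testing can be achieved by an almost-fixed-length test,''
arXiv:1605.04851, 2016.

\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error
exponents of binary state discrimination with composite hypotheses,''
arXiv:2011.04645, 2020.

\bibitem{VE} E. Vera-Sig\"uenza and A. R. Esposito, ``Finite sample bounds
for composite hypothesis testing,'' arXiv:2608.28068, 2026.

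\end{thebibliography}

\end{document}
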